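# RETRACTIONAL CONVEXITY AND MANIFOLD VARIATIONAL SUFFICIENCY ARE UNDECIDABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local duality for the Riemannian augmented Lagrangian method rests on a variational sufficient condition, which requires a form of convexity in the coordinates given by a retraction. Unlike its strong version, this condition depends on the retraction. We prove that no algorithm decides whether a suitable retraction exists. This holds already for the unconstrained minimization of an integer polynomial of bounded degree, in a fixed large number of variables, at a known nonisolated global minimizer. For real-analytic retractions the problem is $\Sigma^0_2$-complete, hence strictly harder than the halting problem. It is also undecidable whether a polynomial is geodesically convex for some Riemannian metric, either near a point or on the whole space. These results follow from a universality theorem. Every first-order linear system of partial differential equations with rational polynomial data can be converted into one polynomial, which is locally convex in smooth (respectively, analytic) coordinates exactly when the system has a local smooth (respectively, analytic) solution.

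**Key words.** optimization on Riemannian manifolds, variational sufficiency, retractional convexity, hidden convexity, geodesic convexity, undecidability

**MSC codes.** 90C26, 90C46, 90C60, 49J52, 03D35

## 1. Introduction.

We study hidden convexity in problems of the form

$$\min\ f(x)+\theta(g(x))\quad\text{s.t.}\quad x\in\mathcal M,\tag{1.1}$$

where $\mathcal M$ is a manifold, $f$ and $g$ are smooth, and $\theta$ is a closed proper convex function. A standard solver for (1.1) is the Riemannian augmented Lagrangian method (RALM) [17].

In Euclidean spaces, Rockafellar [11, 12] showed that the augmented Lagrangian method behaves locally as in convex programming under the *variational sufficient condition*; see also [3, 8]. Zhou, Ding and Zhang [18] carried this theory to manifolds by pulling (1.1) back to a tangent space through a retraction. One retraction under which the condition holds is enough for their local dual problem. They proved that the *strong* condition does not depend on the retraction. The plain condition does: $(x_1-x_2^2)^2$ is not convex near the origin, but it becomes convex under $\xi\mapsto(\xi_1+\xi_2^2,\xi_2)$. They called the underlying property *retractional convexity* [18, Remark 4.9], and left its verification as an open problem [18, Section 8].

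Retractions at a point are, up to linear maps, arbitrary local coordinates. The problem is thus to recognize functions that are convex after a change of variables. Such reformulations underlie geometric programming [4] and recent work on hidden convexity [7]. More generally, one may look for a Riemannian metric that makes the function geodesically convex [10, 14, 15]. Wang and Ye [16] give criteria for the existence of such a metric or connection, and [5] develops rules for certifying geodesic convexity in a given geometry. In fixed coordinates, deciding convexity of a polynomial is NP-hard [1], but it can be done by quantifier elimination. To our knowledge, it was not known whether the question remains decidable when the coordinates or the metric are free.

We show that it does not. We construct a computable sequence of nonnegative integer polynomials $f_\nu$, of bounded degree and in a fixed number of variables, whose critical points are global minimizers and form a linear subspace. If the $\nu$-th computably enumerable set is finite, then $f_\nu$ is convex near the origin in analytic coordinates. If that set is infinite, then no $C^1$ metric makes $f_\nu$ geodesically convex near the origin. If it is empty, then $f_\nu$ is geodesically convex everywhere for a complete analytic metric. In particular, neither retractional convexity nor its failure has a complete system of finite, machine-checkable certificates.

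The proof uses polynomials $f(x,y)$ that are convex forms in $y$, with finitely many flat directions depending on $x$. A positive semidefinite matrix with a zero diagonal entry has a zero row. Each flat direction therefore turns the convexity *inequality* into a differential *equation* for the unknown coordinates or metric. We show that these equations are the only obstruction and that they can express any first-order linear system with polynomial data. The last step, from Diophantine equations to differential equations through Euler operators, adapts an idea of Denef and Lipshitz [6].

Section 2 gives the definitions and settles the decidable variants of the problem. Section 3 rewrites differential systems as conditions on flags, and Section 4 realizes flags by convex forms. Universality is proved in Section 5 and undecidability in Section 6. Section 7 concludes.

## 2. Preliminaries and notations.

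We write $C^\omega$ for real-analytic, $|\cdot|$ for the Euclidean norm, and $\mathbb N=\{0,1,\dots\}$. A retraction is a smooth map $R:T\mathcal M\to\mathcal M$ with $R_x(0)=x$ and $DR_x(0)=\mathrm{id}$. A $C^1$ Riemannian metric has a continuous Christoffel map $\Gamma$, and in coordinates

$$\operatorname{Hess}f[\alpha,\beta]=D^2f[\alpha,\beta]-Df\cdot\Gamma(\alpha,\beta).\tag{2.1}$$

We call $f$ *geodesically convex* on an open set if $\operatorname{Hess}f\succeq0$ there.

**Definition 2.1.** Let $r\in\{2,3,\dots,\infty,\omega\}$. A function $f$ is *$C^r$-retractionally convex* at $\bar x$ if $f\circ R$ is convex near $0$ for some $C^r$ map $R$, from a neighborhood of $0\in T_{\bar x}\mathcal M$ to $\mathcal M$, with $R(0)=\bar x$ and $DR(0)=\mathrm{id}$.

Linear maps preserve convexity, so this just means that $f$ is locally convex in some $C^r$ chart. The Euclidean metric of that chart is then a $C^{r-1}$ metric for which $f$ is geodesically convex.

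A function $\Phi$ is *variationally convex* at $(\bar w,\bar z)\in\operatorname{gph}\partial\Phi$ if there is a closed proper convex $h\le\Phi$ near $\bar w$ such that $\operatorname{gph}\partial h$ and $\operatorname{gph}\partial\Phi$ agree near $(\bar w,\bar z)$, with $h=\Phi$ at the corresponding points [11]. The *manifold variational sufficient condition* [18, Definition 4.1] holds at a stationary point $\bar x$ with multiplier $\bar\lambda$, under $R$, if for some $\rho>0$

$$\Phi(\xi,u)=f(R_{\bar x}\xi)+\theta\big(g(R_{\bar x}\xi)+u\big)+\tfrac\rho2|u|^2\tag{2.2}$$

is variationally convex at $((0,0),(0,\bar\lambda))$.

**Lemma 2.2.** *Let $\theta=0$, and let $\bar x$ be a critical point of $f$. The manifold variational sufficient condition holds at $(\bar x,0)$ under some retraction if and only if $f$ is $C^\infty$-retractionally convex at $\bar x$.*

*Proof.* A variationally convex $C^1$ function equals $h$ near the reference point, by continuity of its gradient. The condition therefore says that $f\circ R_{\bar x}$ is convex near $0$.

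It remains to extend a germ $R$ from Definition 2.1 to a retraction. Take any retraction $E$, trivialize $T\mathcal M$ near $\bar x$, and use $E_x\big(\xi+\chi(x,\xi)(E_{\bar x}^{-1}R(\xi)-\xi)\big)$, where $\chi$ is a cutoff equal to $1$ near $(\bar x,0)$. The added term is $O(|\xi|^2)$, so this is a retraction. ∎

By the Tarski–Seidenberg theorem [2], first-order sentences about real polynomial inequalities with rational coefficients are decidable. This settles three variants of the verification problem.

**Proposition 2.3.** *For a rational polynomial $f$ with $\nabla f(0)=0$, one can decide whether $f\circ R$ is*

*(i) strongly convex near $0$ for some retraction;*

*(ii) convex near $0$ for a given semialgebraic retraction defined over $\mathbb Q$;*

*(iii) convex near $0$ for every retraction.*

*Proof.* We have $D^2(f\circ R)[w,w]=D^2f[R'w,R'w]+\langle\nabla f,R''[w,w]\rangle$. Hence (i) means $\nabla^2f(0)\succ0$. Property (ii) is a first-order sentence.

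Property (iii) is equivalent to the following sentence: for every $C>0$, we have $\nabla^2f\succeq C|\nabla f|I$ on some neighborhood of $0$. Sufficiency follows from the formula above. For necessity, use the maps $R(\xi)=\xi\pm C|\xi|^2e_j$. They give $\nabla^2f\succeq C|\partial_jf|I$ near $0$ for all $j$ and $C$. ∎

Let $S_0,S_1,\dots$ be the standard enumeration of the computably enumerable subsets of $\mathbb N$. A set is $\Sigma^0_2$ if it is defined by a formula $\exists L\,\forall j\,(\cdots)$ with a decidable predicate in parentheses. We use two classical facts.

- The set $\{\nu:S_\nu\text{ is finite}\}$ is $\Sigma^0_2$-complete under many-one reductions [13, Chapter IV].
- By the Davis–Putnam–Robinson–Matiyasevich theorem [9], there is an integer polynomial $P_\nu(\beta)$ in the variables $(\nu,\beta_1,\dots,\beta_q)$ such that

$$S_\nu=\{\beta_1:\ \beta\in\mathbb N^q,\ P_\nu(\beta)=0\}\qquad\text{for all }\nu.\tag{2.3}$$

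## 3. Linear differential systems and flags.

Consider a finite system

$$\sum_j\Big(\sum_i a_{\mu ji}(z)\,\partial_iu_j+a_{\mu j0}(z)\,u_j\Big)=\psi_\mu(z),\tag{3.1}$$

whose data are polynomials over $\mathbb Q$. Solutions are understood near $z=0$.

We have $u=\partial_1(z_1u)-z_1\partial_1u$, and every polynomial is a difference of two polynomials that do not vanish at $0$. So (3.1) can be written as

$$\sum_l\lambda_{\mu l}\;p_l\,\partial_{i_l}(q_lu_{j_l})=\psi_\mu,\qquad \lambda_{\mu l}\in\mathbb Q,\quad p_l(0)q_l(0)\ne0,\tag{3.2}$$

with polynomials $p_l,q_l$. We first convert this into equations between 1-forms.

**Proposition 3.1.** *From (3.2) one can compute a system*

$$\langle c_a(x),dU\rangle=dh_a(x),\qquad a=1,\dots,M,\tag{3.3}$$

*for an unknown $U(x)\in\mathbb R^N$, where $x=(z,s,t)\in\mathbb R^k$ and $c_a,h_a$ are polynomial over $\mathbb Q$, with the following properties.*

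*(i) Every smooth solution $u$ of (3.2) gives a solution $U=\Lambda u$ of (3.3), wherever $u$ is defined. Here $\Lambda$ is a linear differential operator of order at most two with polynomial coefficients, independent of the $\lambda_{\mu l}$ and $\psi_\mu$.*

*(ii) If (3.3) has a solution that is $C^1$, $C^\infty$, $C^\omega$, or smooth and semialgebraic, then (3.2) has a solution of the same kind.*

*Proof.* Introduce unknowns $U_j$. For each term $p\,\partial_i(qu_j)$ of (3.2), introduce five more unknowns $X_1,\dots,X_5$. We want to impose

$$\partial_tX_1=q\,\partial_sU_j,\quad \partial_tX_1=\partial_sX_2,\quad \partial_iX_2=\partial_sX_3,\quad \partial_tX_4=p\,\partial_sX_3,\quad \partial_tX_4=\partial_sX_5.\tag{3.4}$$

Each relation has the form $\partial X/\partial\tau_2=\partial Y/\partial\tau_1$ in polynomial local coordinates $\tau$. In order, these coordinates are

$$(s,qt,z),\quad(s,t,z),\quad(s,z_i,\text{the other variables}),\quad(s,pt,z),\quad(s,t,z).$$

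For each relation take new unknowns $T_0,T_3,\dots,T_k$, and include in (3.3) the equation

$$dT_0+\tau_1\,dX+\tau_2\,dY+\sum_{b\ge3}\tau_b\,dT_b=0.\tag{3.5}$$

Finally, writing $X_{5,l}$ for the unknown $X_5$ of the $l$-th term, include

$$\sum_l\lambda_{\mu l}\,dX_{5,l}=d\big(\tfrac12s^2\psi_\mu\big).\tag{3.6}$$

With $\Psi=T_0+\tau_1X+\tau_2Y+\sum_{b\ge3}\tau_bT_b$, equation (3.5) is equivalent to

$$d\Psi=X\,d\tau_1+Y\,d\tau_2+\sum_{b\ge3}T_b\,d\tau_b.\tag{3.7}$$

(i) Put

$$U_j=su_j,\quad X_1=tqu_j,\quad X_2=squ_j,\quad X_3=\tfrac12s^2\partial_i(qu_j),\quad X_4=st\,p\,\partial_i(qu_j),\quad X_5=pX_3.$$

Then (3.6) holds. Take $\Psi=\frac12s^2qu_j$ for the third relation, and $\Psi=\tau_2Y$ for the other four, in which $Y$ depends only on $(s,z)$. In every case $\partial\Psi/\partial\tau_1=X$ and $\partial\Psi/\partial\tau_2=Y$. Set $T_b=\partial\Psi/\partial\tau_b$ for $b\ge3$, and recover $T_0$ from $\Psi$. This gives (3.7), and all these formulas have the stated form.

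(ii) For a $C^1$ solution, (3.7) shows that $\Psi$ is $C^2$. Symmetry of its second derivatives gives (3.4). Hence $\partial_s^2X_5=p\,\partial_i(q\,\partial_sU_j)$ in the sense of distributions. By (3.6), the functions $\partial_sU_j$ satisfy (3.2) in that sense.

For a smooth solution, take $u_j(z)=\partial_sU_j(z,0,0)$. This also preserves analyticity and semialgebraicity. For a $C^1$ solution, take

$$u_j=\iint\chi\,\partial_sU_j\,ds\,dt=-\iint(\partial_s\chi)\,U_j\,ds\,dt,$$

where $\chi(s,t)$ is a test function with small support and integral one. These functions are $C^1$ and solve (3.2). ∎

A *flag* is a pair $(\xi(x),v(x))$ of nonzero orthogonal vectors. We now attach finitely many flags to (3.3). Adding constants to the $h_a$, assume that $h_a(0)=a$. Append two trivial equations, with $c_0=c_{-1}=0$, $h_0=0$ and $h_{-1}=-1$. Let $m=N+2$, and write orthogonally

$$\mathbb R^m=\mathbb Re_0\oplus V,\qquad V=\mathbb Re_*\oplus\mathbb R^N.$$

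The *moving flags* are

$$\xi_a=h_ae_0+e_*+c_a,\qquad v_a=e_0-h_ae_*,\qquad a=-1,0,\dots,M.$$

The *constant flags* are the pairs $(\xi,v)$ in which $v$ is a standard basis vector of $V$ or the sum of these vectors, and $\xi$ runs through a rational basis of $v^\perp\subset\mathbb R^m$.

The lines $\mathbb R\xi_a(0)$ of the moving flags are distinct. Since $\dim v^\perp\ge2$, we can choose the bases so that the lines $\mathbb R\xi(0)$ of all the flags are distinct.

**Lemma 3.2.** *An $m\times m$ matrix $\Omega$ of 1-forms satisfies*

$$\langle\xi,dv+\Omega v\rangle=0\quad\text{for all these flags}\tag{3.8}$$

*if and only if $\Omega=\lambda I+\eta e_0^\top$, where $\lambda$ is a scalar 1-form and $\eta$ is an $\mathbb R^N$-valued 1-form with $\langle c_a,\eta\rangle=dh_a$ for all $a$.*

*Proof.* For the constant flags, (3.8) says that the basis vectors of $V$ and their sum are eigenvectors of $\Omega$. Equivalently, $\Omega v=\lambda v$ on $V$ for a single $\lambda$. Write $\Omega e_0=\lambda_0e_0+\eta_*e_*+\eta$. For the moving flags, (3.8) then reads

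$$-dh_a+h_a(\lambda_0-\lambda)+\eta_*+\langle c_a,\eta\rangle=0.$$

The cases $a=0$ and $a=-1$ say that $\eta_*=0$ and $\lambda_0=\lambda$. The other cases become $\langle c_a,\eta\rangle=dh_a$. ∎

## 4. Convex forms with prescribed flat directions.

In this section, $(\xi_a(x),v_a(x))$ is any family of $J\ge2$ flags in $\mathbb R^m$, polynomial in $x$ over $\mathbb Q$, whose lines $\mathbb R\xi_a(0)$ are distinct. A hat denotes normalization. Put

$$Z(x)=\{(\pm\hat\xi_a(x),\pm\hat v_a(x))\}_a,$$

with independent signs.

**Proposition 4.1.** *One can compute $d\ge2$ and a form $Q(x,\cdot)$ of degree $2d$ on $\mathbb R^m$, whose coefficients are rational functions of $x$ over $\mathbb Q$ regular at $0$, with the following properties. For some $r_0,c>0$ and all $|x|\le r_0$:*

*(Q1) $Q(x,y)\ge c|y|^{2d}$;*

*(Q2) $Q_y(x,\xi_a)$ is a positive multiple of $\xi_a$, and $Q_{yy}(x,\xi_a)v_a=0$;*

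*(Q3) $Q_{yy}(x,y)[w,w]\ge c\operatorname{dist}\big((y,w),Z(x)\big)^2$ for all unit vectors $y,w$.*

*Proof.* Fix an integer $K\ge1$ such that

$$(1+\varrho)(4\varrho+8)\le e^\varrho-\varrho+K\qquad\text{for all }\varrho\ge0.\tag{4.1}$$

Let $\ell_a=\langle\hat\xi_a,y\rangle$, $n_a=\langle\hat v_a,y\rangle$ and $\kappa=2(J-1)$. Define

$$p_a=\prod_{b\ne a}\frac{|y|^2-\ell_b^2}{1-\langle\hat\xi_a,\hat\xi_b\rangle^2},\qquad \chi_a=\ell_a^{8\kappa}-(\ell_a^{2\kappa}-p_a^2)^4,$$

and, for large $d$,

$$Q=|y|^{2d}+\sum_aT_a,\qquad T_a=(K\ell_a^2-d\,n_a^2)\,\ell_a^{2d-2-8\kappa}\chi_a.\tag{4.2}$$

Normalized vectors occur only in even powers, so the coefficients are rational in $x$.

*Step 1: the jets at the flags.* The form $\chi_a$ is divisible by $p_a^2$, so it vanishes to order four at $\hat\xi_b$ for $b\ne a$. Also, $\chi_a-\ell_a^{8\kappa}$ vanishes to order four at $\hat\xi_a$.

For $z\perp\hat\xi_a$, write $z=z_1\hat v_a+z'$ with $z'\perp\hat v_a$. At $y=\tau\hat\xi_a+z$, with $\tau$ near $1$, we get

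$$Q=(1+K)\tau^{2d}+d\,\tau^{2d-2}|z'|^2+O(|z|^4).\tag{4.3}$$

This proves (Q2). The 3-jet in (4.3) does not involve $z_1$. Hence the function

$$B(y,w)=Q_{yy}(x,y)[w,w]$$

vanishes on $Z(x)$ together with its gradient.

It now suffices to prove (Q3) at $x=0$. Indeed, the points of $Z(0)$ are then nondegenerate minima of $B$ on the product of spheres. For small $x$, Taylor's formula at the points of $Z(x)$ gives (Q3) near them, and compactness gives it elsewhere. Taking $w=y$ in (Q3) gives (Q1). So let $x=0$.

*Step 2: away from the flags.* Let $|y|=1$, and put

$$t_a=d(1-\ell_a^2),\qquad \|w\|_*^2=d|w|^2+d^2\langle y,w\rangle^2.$$

The second derivative of $|y|^{2d}$ in direction $w$ is at least $2\|w\|_*^2$. For large $d$,

$$|\ell_a|^{2d-4-8\kappa}\le e^{-t_a/2},\quad d\,n_a^2\le t_a,\quad \sqrt d\,|w|\le\|w\|_*,\quad d\,|\langle\hat\xi_a,w\rangle|\le(1+\sqrt{t_a})\|w\|_*.$$

The product rule therefore gives

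$$|D^2T_a[w,w]|\le C(1+t_a)^2e^{-t_a/2}\|w\|_*^2,$$

with $C$ independent of $d$. So there is $t_*$, independent of $d$, such that $B\ge\|w\|_*^2$ whenever $t_a\ge t_*$ for all $a$.

*Step 3: the limit near a flag.* If $t_a\le t_*$ and $d$ is large, then $y$ is proportional to $\hat\xi_a+z/\sqrt d$ with $z\perp\hat\xi_a$ and $|z|^2\le2t_*$. Put $G_d(z)=Q(0,\hat\xi_a+z/\sqrt d)$. As $d\to\infty$,

$$G_d(z)\to G(z)=e^{|z|^2}+K-z_1^2.$$

Here the terms $T_b$ with $b\ne a$ tend to zero exponentially, because $|\langle\hat\xi_a,\hat\xi_b\rangle|<1$. The holomorphic extensions converge locally uniformly, so all derivatives converge as well.

For $\zeta\perp\hat\xi_a$, set

$$\varrho=|z|^2,\quad E=e^\varrho,\quad \alpha=\langle z,\zeta\rangle,\quad \beta=z_1\zeta_1,\quad S=(E-1)|\zeta|^2+|\zeta'|^2.$$

Then $G'\zeta=2E\alpha-2\beta$ and $G''[\zeta,\zeta]=2S+4E\alpha^2$. It follows that

$$
\begin{aligned}
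G\,G''[\zeta,\zeta]-(G'\zeta)^2&=2GS+4E(K-z_1^2)\alpha^2+8E\alpha\beta-4\beta^2\\
&\ge2(E-\varrho+K)S-E\varrho(4\varrho+8)|\zeta|^2\\
&\ge(E-\varrho+K)S\ \ge\ |z|^2|\zeta|^2+|\zeta'|^2.
\end{aligned}
$$

The first inequality uses $2\alpha\beta\ge-\alpha^2-\beta^2$ and $\alpha^2,\beta^2\le\varrho|\zeta|^2$. The second uses $E\varrho\le(1+\varrho)(E-1)$ and (4.1).

By (4.3), $G_d$ and $G$ have the same 3-jet at $0$. Convergence in $C^4$ then gives $\|(\log G_d-\log G)''\|\le o(1)|z|^2$ on the ball $|z|^2\le2t_*$. For large $d$ we conclude that, on this ball,

$$(\log G_d)''[\zeta,\zeta]\ge c'\big(|z|^2|\zeta|^2+|\zeta'|^2\big),\qquad c'>0.\tag{4.4}$$

*Step 4: return to $Q$.* Fix such a $d$. Let $y=\hat\xi_a+z/\sqrt d$ and $w=\sigma y+\zeta/\sqrt d$. Euler's identity gives

$$
\begin{aligned}
B&=2d(2d-1)G_d\sigma^2+2(2d-1)\sigma\,G_d'\zeta+G_d''[\zeta,\zeta]\\
&\ge2d(2d-1)G_d\Big(\sigma+\frac{G_d'\zeta}{2d\,G_d}\Big)^2+G_d\,(\log G_d)''[\zeta,\zeta].
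\end{aligned}
$$

Since $|G_d'\zeta|\le C|z||\zeta|$, inequality (4.4) yields

$$B\ge c''\big(\sigma^2+|z|^2|\zeta|^2+|\zeta'|^2\big),\qquad c''>0.$$

For $w\ne0$, the right side vanishes only when $z=0$ and $w$ is parallel to $v_a$. After normalizing $y$ and $w$, it grows quadratically away from those points. Together with Step 2, this proves (Q3) at $x=0$ for all large $d$.

Finally, (Q3) at $x=0$ is a first-order sentence for each $d$. A valid $d$ can therefore be found by search. ∎

## 5. Retractional convexity and solvability.

Take the flags of (3.3), a form $Q$ satisfying (Q1)–(Q3), and

$$f(x,y)=D(x)\,Q(x,y),\qquad(x,y)\in\mathbb R^k\times\mathbb R^m,\tag{5.1}$$

where $D$ is positive and analytic. The next two propositions need only that $c_a$, $h_a$ and the coefficients of $Q$ are analytic in $x$.

### 5.1. From a metric to a solution.

**Proposition 5.1.** *Suppose that $f$ is geodesically convex near $0$ for a $C^1$ metric. Let $H(x)$ be the Gram matrix of the covectors $dy_i$ at $(x,0)$. Then $U_j=-H_{j0}/H_{00}$, $j=1,\dots,N$, solves (3.3) near $0$.*

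*Proof.* Let $\Gamma^y$ be the $y$-component of the Christoffel map at $(x,0)$. Fix a small $x$ and a vector $\alpha=(\dot x,0)$. By (2.1), at the point $(x,\varepsilon y)$ and as $\varepsilon\downarrow0$,

$$0\le\operatorname{Hess}f[\alpha,\alpha]=-\varepsilon^{2d-1}\langle f_y(x,y),\Gamma^y(\alpha,\alpha)\rangle+o(\varepsilon^{2d-1}).$$

Choose $y=\Gamma^y(\alpha,\alpha)$. Euler's identity gives $f(x,y)\le0$, so $y=0$ by (Q1). By polarization,

$$\Gamma^y\big((\dot x,0),(\dot x',0)\big)=0\qquad\text{for all }\dot x,\dot x'.\tag{5.2}$$

Define a matrix of 1-forms by $\Omega(\dot x)v=\Gamma^y((\dot x,0),(0,v))$. Let $(\xi,v)$ be one of the flags, and put $\beta=(0,v)$. At $(x,\varepsilon\xi)$, properties (5.2) and (Q2) give

$$\operatorname{Hess}f[\alpha,\alpha]=o(\varepsilon^{2d-1}),\qquad\operatorname{Hess}f[\beta,\beta]=O(\varepsilon^{2d-1}),$$

$$\operatorname{Hess}f[\alpha,\beta]=\varepsilon^{2d-1}\big(f_{xy}[\dot x,v]-\langle f_y,\Omega(\dot x)v\rangle\big)+o(\varepsilon^{2d-1}),$$

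where $f_{xy}$ and $f_y$ are evaluated at $(x,\xi)$. The Hessian is positive semidefinite, so the Cauchy–Schwarz inequality forces the expression in parentheses to vanish.

Next, differentiate the identity $\langle f_y(x,\xi(x)),v(x)\rangle=0$ and use $f_{yy}v=0$. This gives

$$f_{xy}[\dot x,v]=-\langle f_y,dv(\dot x)\rangle.\tag{5.3}$$

Since $f_y$ is a positive multiple of $\xi$, we obtain (3.8). By Lemma 3.2, $\Omega=\lambda I+\eta e_0^\top$ with $\langle c_a,\eta\rangle=dh_a$.

It remains to show that $\eta=dU$. The dual metric is parallel. In view of (5.2), this gives $dH=-\Omega H-H\Omega^\top$. Since $\eta\perp e_0$,

$$d(He_0)=-2\lambda He_0-H_{00}\,\eta,\qquad dH_{00}=-2\lambda H_{00}.$$

Thus $d(He_0/H_{00})=-\eta$, as required. ∎

### 5.2. From a solution to convex coordinates.

Put $\sigma(x)=r_0x/(1+|x|^2)$. This map sends $\mathbb R^k$ into the ball of radius $r_0$, has bounded derivatives, and is a diffeomorphism near $0$.

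**Proposition 5.2.** *(i) Suppose that (3.3) has a $C^r$ solution near $0$, where $r\in\{\infty,\omega\}$. Then $f$ is convex near $0$ in $C^r$ coordinates of the form $(x,L(x)y)$, with $L(x)$ an invertible matrix.*

*(ii) There is $\varepsilon_0>0$, depending only on the constant in (Q1) and on a bound for $|Q_y|$ over $|x|\le r_0$, $|y|=1$, with the following property. Suppose that (3.3) has an analytic solution on a neighborhood of the ball $|x|\le r_0$, with $|U|\le\varepsilon_0$ on that ball. Then, for every positive analytic $\tilde D$ on $\mathbb R^k$, the function $\tilde D(x)Q(\sigma(x),y)$ is geodesically convex on $\mathbb R^{k+m}$ for some complete analytic metric.*

*Proof.* Let $A(x)=I+U(x)e_0^\top$, whose inverse is $I-U(x)e_0^\top$. Define

$$F(x,p)=Q(x,A^{-1}p),\qquad \Theta(x,p)=|A^{-1}p|^2.$$

Since $A^{-1}dA=dU\,e_0^\top$, Lemma 3.2 gives $\langle A^{-\top}\xi,d(Av)\rangle=0$ for every flag. At $p=A\xi$, the vector $F_p$ is a multiple of $A^{-\top}\xi$, and $F_{pp}Av=0$. The computation that gave (5.3) now gives $F_{xp}[\dot x,Av]=0$.

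Write $p=Ay$ and $\dot p=Aw$. The three expressions $F_{xp}[\dot x,\dot p]$, $F_p\dot p$ and $\Theta_p\dot p=2\langle y,w\rangle$ all vanish when $(y,w)\in Z(x)$. For unit $y,w,\dot x$, they are therefore bounded by a constant times the distance to $Z(x)$. Put

$$b=F_{pp}[\dot p,\dot p]^{1/2},\qquad e=|p|^d|\dot x|.$$

By (Q3) and homogeneity, for $p\ne0$,

$$|F_{xp}[\dot x,\dot p]|\le Cbe,\qquad|F_p\dot p|\le C|p|^db,\qquad|\Theta_p\dot p|\le C|p|^{2-d}b.\tag{5.4}$$

We also have $F\ge c_1|p|^{2d}$ with $c_1>0$, and $|F_x|+\|F_{xx}\|\le C|p|^{2d}$. These bounds are uniform on any closed ball within $|x|\le r_0$ around which $U$ is defined.

(i) Let $\tilde F=(1+\Lambda_0|x|^2)F$ for a large constant $\Lambda_0$. Its second derivative in the direction $(\dot x,\dot p)$ is

$$(1+\Lambda_0|x|^2)\big(b^2+2F_{xp}[\dot x,\dot p]+F_{xx}[\dot x,\dot x]\big)+4\Lambda_0\langle x,\dot x\rangle(F_x\dot x+F_p\dot p)+2\Lambda_0|\dot x|^2F.$$

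For $|x|\le1/\Lambda_0$, this is at least

$$b^2-C'be+(2c_1\Lambda_0-C')e^2,$$

with $C'$ independent of $\Lambda_0$. Hence $\tilde F$ is convex on this region when $\Lambda_0$ is large. By homogeneity, $f(x,y)=\tilde F(x,L(x)y)$, where

$$L=\big(D/(1+\Lambda_0|x|^2)\big)^{1/(2d)}A.$$

(ii) We have $\langle F_p,\Theta_p\rangle=2\langle A^{-\top}Q_y,A^{-\top}y\rangle$, which equals $4d\,Q$ when $U=0$. Choose $\varepsilon_0$ so that $|U|\le\varepsilon_0$ implies

$$\langle F_p,\Theta_p\rangle\ge c_2|p|^{2d},\qquad c_2>0.$$

Now replace $x$ by $\sigma(x)$ in $A$, $F$ and $\Theta$. All the bounds above then hold uniformly on $\mathbb R^k$. In the global analytic coordinates $(x,p)$ with $p=\tilde D^{1/(2d)}Ay$, the given function is $F$. Consider the metric

$$W|dx|^2+|dp|^2,\qquad W=1+\Lambda_0\Theta.$$

It is analytic, and it is complete because it dominates the Euclidean metric in $(x,p)$. Its geodesics satisfy

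$$\ddot p=\tfrac12|\dot x|^2W_p,\qquad W\ddot x=\tfrac12|\dot x|^2W_x-(W_x\dot x+W_p\dot p)\,\dot x.$$

For $p\ne0$, we have $|W_x|/W\le|\Theta_x|/\Theta\le C$. By (5.4), we also have $|W_p\dot p|/W\le C|p|^{-d}b$. Hence $|F_x\ddot x|\le C(e^2+be)$, with $C$ independent of $\Lambda_0$. Moreover, $F_p\ddot p\ge\frac12c_2\Lambda_0e^2$.

The second derivative of $F$ along a geodesic is therefore at least

$$b^2-C'be+\big(\tfrac12c_2\Lambda_0-C'\big)e^2.$$

This is nonnegative for large $\Lambda_0$. The case $p=0$ follows by continuity. ∎

We can now state the universality theorem.

**Theorem 5.3.** *From any system (3.1) one can compute an integer polynomial $f$, with a local minimum at $0$, such that for $r\in\{\infty,\omega\}$ the following statements are equivalent:*

*(a) $f$ is $C^r$-retractionally convex at $0$;*

*(b) $f$ is geodesically convex near $0$ for some $C^r$ metric;*

*(c) the system (3.1) has a $C^r$ solution near $0$.*

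*Proof.* Apply Propositions 3.1 and 4.1. In (5.1), let $D$ be a suitable positive integer multiple of the square of a common denominator of $Q$ that does not vanish at $0$.

The implication (a)⇒(b) was noted after Definition 2.1. Propositions 5.1 and 3.1(ii) give (b)⇒(c). Propositions 3.1(i) and 5.2(i) give (c)⇒(a). ∎

**Corollary 5.4.** *(i) Some polynomial is $C^\infty$-retractionally convex at $0$, but is not geodesically convex near $0$ for any analytic metric.*

*(ii) Some polynomial is $C^\omega$-retractionally convex at $0$, but is not locally convex under any semialgebraic retraction.*

*Proof.* For (i), use the equation $z^3u'+2u=2z^2$, a form of Euler's classical example. It has the smooth solution

$$u(z)=z^2\int_0^\infty\frac{e^{-t}}{1+z^2t}\,dt.$$

Its unique formal solution, $\sum_{j\ge0}(-1)^jj!\,z^{2j+2}$, diverges.

For (ii), use $(1+z)u'=1$. A semialgebraic retraction would give a smooth semialgebraic metric. Propositions 5.1 and 3.1(ii) would then give a semialgebraic solution, but $\log(1+z)$ is not semialgebraic. ∎

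## 6. Undecidability of manifold variational sufficiency.

We apply the construction to a system that contains the Cauchy–Riemann equations. All its $C^1$ solutions are analytic, so the answer will not depend on the regularity allowed.

**Theorem 6.1.** *There are integers $n,d_0$ and a computable sequence of nonnegative polynomials $f_\nu\in\mathbb Z[x_1,\dots,x_n]$, of degree at most $d_0$, with the following properties. The critical points of $f_\nu$ are its zeros, and they form a linear subspace. Moreover:*

*(a) if $S_\nu$ is finite, then $f_\nu$ is $C^\omega$-retractionally convex at $0$;*

*(b) if $S_\nu$ is infinite, then no $C^1$ metric makes $f_\nu$ geodesically convex on any neighborhood of $0$;*

*(c) if $S_\nu$ is empty, then $f_\nu$ is geodesically convex on $\mathbb R^n$ for a complete analytic metric.*

*Proof. Step 1: a holomorphic system.* Let $z_0,\dots,z_q$ be complex variables. Put $E_j=z_j\,\partial/\partial z_j$ and $E=(E_1,\dots,E_q)$. For $\varepsilon>0$, consider the following equations for holomorphic germs $u,w$:

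$$P_\nu(E)w=0,\qquad\prod_{j=1}^q(1-z_j)\cdot\big(P_\nu(E)u+w-z_0E_1w\big)=\varepsilon.\tag{6.1}$$

Expand $u$ and $w$ in the monomials $z_1^{\beta_1}\cdots z_q^{\beta_q}$, with coefficients $u_\beta(z_0)$ and $w_\beta(z_0)$. Then (6.1) says that, for all $\beta\in\mathbb N^q$,

$$P_\nu(\beta)w_\beta=0,\qquad P_\nu(\beta)u_\beta+(1-\beta_1z_0)w_\beta=\varepsilon.$$

Suppose that $S_\nu$ is finite. Take

$$(u_\beta,w_\beta)=\begin{cases}(\varepsilon/P_\nu(\beta),\ 0),&P_\nu(\beta)\ne0,\\ (0,\ \varepsilon/(1-\beta_1z_0)),&P_\nu(\beta)=0.\end{cases}$$

Nonzero values of $P_\nu$ have modulus at least one, and by (2.3), $\beta_1$ is bounded on the zeros of $P_\nu$. So both series converge near $0$. If $S_\nu$ is empty, then $w=0$ and all coefficients of $u$ are constants of modulus at most $\varepsilon$.

Suppose that $S_\nu$ is infinite. For a holomorphic solution, all the $w_\beta$ would be holomorphic on one disc about $0$. That disc contains $1/\beta_1$ for some zero $\beta$ of $P_\nu$. This contradicts $(1-\beta_1z_0)w_\beta=\varepsilon$, so there is no solution.

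*Step 2: one family of real systems.* Let $\delta\ge1$ bound the degree of $P_\nu$ in $\beta$, and write $P_\nu=\sum_{|\alpha|\le\delta}P_{\nu,\alpha}\beta^\alpha$. Introduce complex unknowns $u^\alpha,w^\alpha$ for $|\alpha|\le\delta$. Impose the Cauchy–Riemann equations on each of them, together with

$$u^{\alpha+e_j}=E_ju^\alpha,\qquad w^{\alpha+e_j}=E_jw^\alpha\qquad(|\alpha|<\delta),$$

$$\sum_\alpha\pi_\alpha w^\alpha=0,\qquad\prod_{j=1}^q(1-z_j)\Big(\sum_\alpha\pi_\alpha u^\alpha+\pi'(w^0-z_0w^{e_1})\Big)=\pi''.$$

Taking real and imaginary parts gives a system (3.2). The real parameter $\pi=((\pi_\alpha),\pi',\pi'')$ enters it affinely, and only through the $\lambda_{\mu l}$ and $\psi_\mu$. For

$$\pi=\tau\big((P_{\nu,\alpha}),1,\varepsilon\big),\qquad\tau>0,\tag{6.2}$$

its $C^1$ solutions correspond to the holomorphic solutions of (6.1).

*Step 3: the polynomials.* The flags of this family are polynomial in $(x,\pi)$. Apply Proposition 4.1 once, with $(x,\pi)$ in place of $x$. We obtain a form $Q(x,\pi,y)$ satisfying (Q1)–(Q3) for $|x|,|\pi|\le r_0$. We may take $r_0\le\frac12$ rational, and so small that some polynomial $D(x,\pi)$, positive on this set, clears the denominators of $Q$. The number $\varepsilon_0$ of Proposition 5.2(ii) can be chosen independently of $\pi$.

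When $S_\nu$ is empty, the functions $E^\alpha u$ from Step 1 are $O(\varepsilon)$ in $C^2$ on $|z|\le\frac12$, uniformly in $\nu$. By Proposition 3.1(i), we can fix one rational $\varepsilon>0$ such that the associated solutions satisfy $|U|\le\varepsilon_0$ on $|x|\le r_0$ for all these $\nu$. None of the choices made so far depends on $\nu$.

Given $\nu$, compute a rational $\tau>0$ for which (6.2) satisfies $|\pi|\le r_0$. Let $f_\nu$ be a positive integer multiple, with integer coefficients, of

$$(1+|x|^2)^{L_0}\,(DQ)(\sigma(x),\pi,y).$$

Here $L_0$ is the degree of $DQ$ in $x$, so this expression is a polynomial. The number of variables is fixed and the degree is bounded. By (Q1), $f_\nu>0$ for $y\ne0$, and Euler's identity shows that the critical set is $\{y=0\}$.

Since $\sigma$ is an analytic diffeomorphism near $0$, pulling (3.3) back by $\sigma$ does not affect its local solvability. Apply Propositions 5.2(i) and 5.1 to the pulled-back data. With Proposition 3.1 and Step 1, they give (a) and (b). Proposition 5.2(ii) gives (c). ∎

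**Corollary 6.2.** *Consider integer polynomials in $n$ variables of degree at most $d_0$.*

*(i) For each $r\in\{2,\dots,\infty,\omega\}$, $C^r$-retractional convexity at $0$ is $\Sigma^0_2$-hard. For each $r\in\{1,\dots,\infty,\omega\}$, so is geodesic convexity near $0$ for some $C^r$ metric. In particular, neither these properties nor their negations are computably enumerable.*

*(ii) $C^\omega$-retractional convexity at $0$ is $\Sigma^0_2$-complete.*

*(iii) Geodesic convexity on $\mathbb R^n$ for some $C^r$ metric, where $r\in\{1,\dots,\infty,\omega\}$, is not computably enumerable. The same holds if the metric must be complete.*

*Proof.* (i) By Theorem 6.1, each of these properties holds for $f_\nu$ exactly when $S_\nu$ is finite.

(ii) We claim that $f$ is $C^\omega$-retractionally convex at $0$ if and only if there is an integer $L\ge1$ such that the following holds for every $j\ge2$: some map

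$$R_j(\xi)=\xi+\sum_{2\le|\alpha|\le j}r_\alpha\xi^\alpha,\qquad|r_\alpha|\le L^{|\alpha|},$$

satisfies $\nabla^2(f\circ R_j)\succeq-L2^{-j}I$ on the cube $\|\xi\|_\infty\le1/(4L)$. For fixed $L$ and $j$, this is decidable by the Tarski–Seidenberg theorem. The claim thus places the problem in $\Sigma^0_2$.

Suppose that an analytic $R$ exists. Choose $L_1$ so that its coefficients are bounded by $L_1^{|\alpha|}$ and $f\circ R$ is convex on the corresponding cube. On that cube, the Taylor polynomials of $R$ converge to $R$ in $C^2$ with error $O(2^{-j})$. Any sufficiently large $L\ge L_1$ then works.

Conversely, a coefficientwise convergent subsequence of the $R_j$ converges in $C^2$ on the cube. Its limit $R$ is analytic, with $DR(0)=I$ and $\nabla^2(f\circ R)\succeq0$.

(iii) Given a Turing machine, one can compute $\nu$ such that $S_\nu=\mathbb N$ if the machine halts and $S_\nu=\emptyset$ otherwise. By Theorem 6.1(b) and (c), $f_\nu$ has the stated property exactly when the machine does not halt. ∎

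We finally return to problem (1.1).

**Corollary 6.3.** *In each of the following settings, it is $\Sigma^0_2$-hard to decide whether the manifold variational sufficient condition holds at $(\bar x,0)$ under some retraction:*

*(i) $\mathcal M$ is any fixed smooth submanifold of a Euclidean space with $\dim\mathcal M\ge n$, the point $\bar x\in\mathcal M$ is fixed and has rational coordinates, $\theta=0$, and $f$ is a rational polynomial minimized at $\bar x$;*

*(ii) $\mathcal M=\mathbb R^n$, $f$ is an integer polynomial, $g$ is linear, $\theta$ is polyhedral, and $\bar x=0$ is the unique minimizer of (1.1).*

*Proof.* (i) Some of the ambient coordinates, centered at $\bar x$, form a chart of $\mathcal M$. Regard $f_\nu$ as a function of the first $n$ of them. The unused coordinates do not affect Theorem 6.1(a). They do not affect (b) either: count them among the variables $x$ in Proposition 5.1, and then set them to zero in the resulting solution. Now apply Lemma 2.2.

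(ii) In the variables $(x,y)$ of the construction, take $f=f_\nu$, $g(x,y)=(x,-x)$ and $\theta(w)=\sum_i\max\{w_i,0\}$. The objective is $f_\nu+\|x\|_1$, whose only minimizer is $0$.

If $S_\nu$ is finite, the coordinates of Proposition 5.2(i) make $f_\nu$ locally convex and keep $g$ linear. Then (2.2) is locally convex.

Conversely, suppose that (2.2) is variationally convex. Fix a small $u$ with negative entries. For $\xi$ near $0$, the term involving $\theta$ vanishes around $(\xi,u)$, so $\Phi$ is smooth there with a small gradient. It therefore coincides there with the convex function $h$. Hence $f_\nu\circ R_0$ is convex near $0$, and $S_\nu$ is finite by Theorem 6.1(b). ∎

*Remark 6.4.* Setting (i) includes spheres, Stiefel manifolds and fixed-rank manifolds of sufficiently large dimension. The obstruction in Theorem 6.1(b) is not topological. Rescaling $y$ along rays gives a homeomorphism of $\mathbb R^n$ that turns $f_\nu$ into the convex function $|y|^{2d}$, for every $\nu$.

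## 7. Conclusion.

Convexity after a change of coordinates, or of metric, can express the local solvability of any first-order linear differential system with polynomial data. As a result, no general procedure verifies retractional convexity, or manifold variational sufficiency when the retraction is free. For polynomials, the problem becomes decidable if one asks for strong convexity, fixes a semialgebraic retraction, or requires convexity under all retractions.

The constants $n$ and $d_0$ come from a universal Diophantine equation, and we have not estimated them. Our results leave open the cases of low dimension and low degree. They also leave open the case of a polynomial with an isolated minimizer and no nonsmooth term.

## REFERENCES

[1] A. A. Ahmadi, A. Olshevsky, P. A. Parrilo, and J. N. Tsitsiklis, *NP-hardness of deciding convexity of quartic polynomials and related problems*, Mathematical Programming, 137 (2013), pp. 453–476.

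[2] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[3] M. Benko and R. T. Rockafellar, *Variational sufficiency and solution stability in optimization*, arXiv:2602.18796, (2026).

[4] S. Boyd, S.-J. Kim, L. Vandenberghe, and A. Hassibi, *A tutorial on geometric programming*, Optimization and Engineering, 8 (2007), pp. 67–127.

[5] A. Cheng, V. Dixit, and M. Weber, *Disciplined geodesically convex programming*, arXiv:2407.05261, (2024).

[6] J. Denef and L. Lipshitz, *Power series solutions of algebraic differential equations*, Mathematische Annalen, 267 (1984), pp. 213–238.

[7] I. Fatkhullin, N. He, and Y. Hu, *Stochastic optimization under hidden convexity*, arXiv:2401.00108.

[8] P. D. Khanh, B. S. Mordukhovich, and V. T. Phat, *Variational convexity of functions and variational sufficiency in optimization*, SIAM Journal on Optimization, 33 (2023), pp. 1121–1158.

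[9] Yu. V. Matiyasevich, *Hilbert's Tenth Problem*, MIT Press, 1993.

[10] T. Rapcsák, *Smooth Nonlinear Optimization in $\mathbb R^n$*, Kluwer, 1997.

[11] R. T. Rockafellar, *Augmented Lagrangians and hidden convexity in sufficient conditions for local optimality*, Mathematical Programming, 198 (2023), pp. 159–194.

[12] R. T. Rockafellar, *Convergence of augmented Lagrangian methods in extensions beyond nonlinear programming*, Mathematical Programming, 199 (2023), pp. 375–420.

[13] R. I. Soare, *Recursively Enumerable Sets and Degrees*, Springer, 1987.

[14] C. Udrişte, *Convex Functions and Optimization Methods on Riemannian Manifolds*, Kluwer, 1994.

[15] N. K. Vishnoi, *Geodesic convex optimization: Differentiation on manifolds, geodesics, and convexity*, arXiv:1806.06373, (2018).

[16] Y. Wang and K. Ye, *The sparseness of g-convex functions*, arXiv preprint, (2024).

[17] Y. Zhou, C. Bao, C. Ding, and J. Zhu, *A semismooth Newton based augmented Lagrangian method for nonsmooth optimization on matrix manifolds*, Mathematical Programming, 201 (2023), pp. 1–61.

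[18] Y. X. Zhou, C. Ding, and Y. J. Zhang, *Strong variational sufficiency of nonsmooth optimization problems on Riemannian manifolds*, arXiv:2308.06793, version of October 31, 2023.
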